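# The Precision Needed to Compare GR(1) Formulae by Weakness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cavezza, Alrajeh and György rank GR(1) assumptions by a pair of Hausdorff dimensions, which they compute numerically. We determine how many bits of these numbers such a ranking needs in the worst case. For conjunctions of initial conditions, invariants and fairness conditions over $n$ variables, the answer is $(\frac12+o(1))\,n4^n$. The upper bound is a standard algebraic estimate. Our contribution is a matching example for every sufficiently large $n$: a strongly connected invariant of size $O(n^3)$ with two refinements, each of which forbids a single valuation. In graph terms, the least nonzero difference between the spectral radii of two strongly connected digraphs with at most $N$ vertices, loops allowed, is $N^{-(1/2+o(1))N^2}$. We also show that a formula without fairness conditions can have larger dimension than another and yet fewer prefixes of every length up to $2^{(1/2-o(1))n4^n}$. The constant $\frac12$ is again optimal.

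## 1 Introduction

An unrealizable specification can usually be repaired by several different environment assumptions, and the designer would like the least restrictive one. Implication often fails to order the candidates. Cavezza, Alrajeh and György [4] therefore assign to each GR(1) formula $\phi$ a *weakness* $(d_1(\phi),d_2(\phi))$, made of two Hausdorff dimensions. They prove that $d_1$ drops whenever a strongly connected invariant is replaced by a strictly stronger satisfiable one. They rank refinements by computing the dimensions numerically, and they propose approximation algorithms as future work.

These results do not say how far apart two different weakness values must be, and so they do not say which accuracy makes a ranking trustworthy. Take $n$ variables, $N=2^n$, and two distinct valuations $\sigma,\tau$. The assumptions $\mathsf G\neg(\sigma\wedge\mathsf X\sigma)$ and $\mathsf G\neg(\sigma\wedge\mathsf X\tau)$ each forbid one transition. Their growth rates solve $N-x=1/(x+1)$ and $N-x=1/x$ respectively, so about $3n$ bits are needed to tell their dimensions apart.

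The worst case is far larger. We prove that the required number of bits, $\operatorname{prec}(n)$, satisfies

$$\tfrac12\,(n-\log_2 n-O(1))\,4^n\;\le\;\operatorname{prec}(n)\;\le\;\tfrac12\,(n+3)\,4^n. \tag{1}$$

An invariant is determined by a truth table of $4^n$ bits. Two weakness values can thus agree to about $n/2$ times as many bits as such a table contains, which the pigeonhole principle alone cannot show.

The lower bound holds in the setting most favourable to the measure. The two formulae are strongly connected, have polynomial size, and refine the same invariant by one clause each. The bound also holds for $d_2$, when each refinement adds one fairness condition.

Sec. 2 reviews earlier work and Sec. 3 fixes notation. Sec. 4 defines the problem and gives the upper bound. Sec. 5 presents the construction and its consequences, and Sec. 6 concludes. The longer proofs are in the appendix.

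## 2 Related Work

The measure of [4] builds on the dimension theory of regular $\omega$-languages [9,12] and on the entropy of temporal formulae [2]. Its values are logarithms of spectral radii, so our question is one of eigenvalue separation.

The closest work is by Abrams, Landau, Pommersheim and Srivastava [1]. They construct $0/1$ matrices of order $N$ with two distinct eigenvalues at distance at most $2^{-N^2/64+o(N^2)}$, against a lower bound of $N^{-O(N^2)}$ that comes from Mahler's inequality [8]. The close eigenvalues in their explicit examples lie near zero, so they do not affect dimension. We bring the *largest* eigenvalues of two matrices together, gain a factor $\log N$ in the exponent, and reach the optimal constant for this two-matrix problem.

The separation results that we know for largest eigenvalues are on the much coarser scale $N^{-O(N)}$. Nikiforov [11] compares a connected graph with its proper subgraphs. Liu, Tait and Wang [7] and Coles and Pavlov [5] study the gap between the first two eigenvalues of one matrix.

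Our construction borrows several ideas. Raising a small quantity to a high power to bring roots together goes back to Mignotte [10] and underlies [1]. A long path that moves a spectral radius slightly off an integer appears in the kite examples of [5,7]. First-return series are a standard way to compute spectral radii [3]. We also use Sylvester's Hadamard design and quotient matrices of equitable partitions.

## 3 Preliminaries

**Digraphs.** Digraphs may have loops but no parallel edges. We write $\rho(\mathcal G)$ for the spectral radius of the adjacency matrix of $\mathcal G$, and $\mathcal G[K]$ for the subgraph induced by $K$. A *reset vertex* has an edge to every vertex, including itself. A walk with $t\ge0$ edges has *weight* $z^t$, and the weight of a set of walks is the sum of their weights. We use standard matrix theory [6]. In particular, a positive eigenvector of a nonnegative matrix belongs to its spectral radius. Throughout, $\log$ is binary.

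**Formulae.** Let $\mathcal V$ be a set of $n$ Boolean variables and $\Sigma$ the set of its $N=2^n$ valuations. We identify a valuation with the conjunction of literals describing it. As in [4, Sec. 5.3], a *GR(1) formula* is a conjunction

$$\phi=B^{init}(\mathcal V)\wedge\mathsf G\,B^{inv}(\mathcal V\cup\mathsf X\mathcal V)\wedge\bigwedge\nolimits_i\mathsf{GF}\,B_i(\mathcal V)$$

of an initial condition, an invariant and any number of fairness conditions. The $B$'s are Boolean expressions over $\neg,\wedge,\vee$, and size is the number of nodes in the syntax tree.

The models of $\phi$ form the language $L(\phi)\subseteq\Sigma^\omega$. The digraph $\mathcal G_\phi$ has vertex set $\Sigma$, and its edges are the pairs satisfying $B^{inv}$. The *trimmed* digraph keeps only the vertices and edges that occur in some model.

We call $\phi$ *strongly connected* if every prefix $w$ of a model has an extension $wv$ with $\{x:wvx\in L(\phi)\}=L(\phi)$ [4, Def. 4]. This holds when $L(\phi)$ is the set of infinite walks of a strongly connected digraph with a reset vertex: extend $w$ until it ends at that vertex.

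**Weakness.** Let $\phi^c$ be obtained from $\phi$ by negating the conjunction of its fairness conditions. Then

$$d_1(\phi)=\dim L(\phi),\qquad d_2(\phi)=\dim L(\phi^c),$$

where $\dim$ is Hausdorff dimension and $\dim\emptyset=0$. A larger $d_1$ means weaker, and ties are broken in favour of the smaller $d_2$ [4, Def. 5].

We need two facts about dimension. The dimension of a finite union is the maximum of the dimensions. The second fact is Staiger's formula, applied to the automaton that remembers the last valuation.

**Lemma 1** ([12]; see [4, Eq. (2)])**.** *For $K\subseteq\Sigma$, let $L_K$ consist of the models of $B^{init}\wedge\mathsf G B^{inv}$ in which exactly the valuations in $K$ occur infinitely often. If $L_K\neq\emptyset$, then $\dim L_K=\frac1n\log\rho(\mathcal G_\phi[K])$.*

Both $L(\phi)$ and $L(\phi^c)$ are unions of sets $L_K$. Hence every value of $d_1$ or $d_2$ equals $\frac1n\log\lambda$, where $\lambda\in[1,N]$ is the spectral radius of a digraph with at most $N$ vertices.

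## 4 Problem Statement

**Definition 1 (Precision).** *The number $\operatorname{prec}(n)$ is the maximum of $-\log|d_i(\phi)-d_i(\psi)|$ over $i\in\{1,2\}$ and all GR(1) formulae $\phi,\psi$ over $n$ variables with $d_i(\phi)\ne d_i(\psi)$.*

Values known to $\operatorname{prec}(n)+O(1)$ bits settle every comparison, including ties. With fewer than $\operatorname{prec}(n)-O(1)$ bits, some two unequal values have a common valid approximation. The classical resultant argument gives an upper bound, proved in Appendix A.

**Theorem 1.** *If two digraphs with at most $N$ vertices have different spectral radii, these differ by at least $(4N)^{-N^2/2}$. Consequently, $\operatorname{prec}(n)\le\frac12(n+3)4^n$.*

Under the hypotheses of the strict monotonicity theorem [4, Thm. 2], $O(n2^n)$ bits are enough. This is a directed version of the estimate in [11], and it is also proved in Appendix A.

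**Proposition 1.** *Let $\phi_1,\phi_2$ be satisfiable invariants with $L(\phi_1)\subsetneq L(\phi_2)$, and let $\phi_2$ be strongly connected. Then $d_1(\phi_2)-d_1(\phi_1)\ge N^{-2N}/(4\ln N)$.*

The measure was introduced, however, for formulae that implication does not compare. One might hope that strong connectedness, short formulae or a common parent would improve Theorem 1 for such pairs too. We show that all three together do not even improve its leading constant.

## 5 Refinements of Almost Equal Weakness

We first state the result for digraphs. Until Sec. 5.4, $N$ need not be a power of two.

**Theorem 2.** *There is a constant $c$ such that, for every sufficiently large $N$, some digraph $C$ with at most $N$ vertices has vertices $\sigma_1,\sigma_2$ with the following properties. The digraphs $C$, $C-\sigma_1$ and $C-\sigma_2$ are strongly connected, each has a reset vertex, and*

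$$0<\rho(C-\sigma_1)-\rho(C-\sigma_2)\le\varepsilon_N:=2^{-(\log N-\log\log N-c)N^2/2}.$$

The idea is to simulate a path of about $D\approx N/2$ steps, with weight $z^2$ forwards and $z(1-kz)$ backwards, where $k\approx N/\log N$. We arrange that the spectral radius would be exactly $k$ if the path could not be crossed. Forward crossings move it slightly, so that $1-kz\approx k^{-2D}$ at its reciprocal $z$. The two vertex deletions differ only in the backward crossings, whose weight is then about $k^{-2D^2}$.

Two difficulties arise. First, each step must multiply by $-k$ while using only two vertices and no negative weights. The *core* achieves this by sharing one Hadamard design among many steps. Second, the core produces unwanted terms that must be cancelled exactly, and the *frame* cancels them.

Let $m$ be the least integer with $2^m\ge4N/\log N$, and set

$$k=2^{m-2},\qquad b=4k-1,\qquad r=\lfloor N/(8k)\rfloor-6,\qquad D=r(b-2).$$

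Then $N/\log N\le k<2N/\log N$ and $r\le\frac18\log N$. We take $N$ large enough that $r\ge2$, $k\ge64$ and $8^r\le\sqrt k$.

### 5.1 The Core

Let $I$ and $J$ be the identity and all-ones matrices of order $b$. Read $1,\dots,b$ as the nonzero $m$-bit vectors, and let $T_{ii'}\in\{0,1\}$ be the inner product of $i$ and $i'$ modulo 2. The matrix $T$ is symmetric, each row has $2k$ ones, and two distinct rows share $k$ ones. Thus $T^2=k(I+J)$, and

$$T(J-T)=k(J-I). \tag{2}$$

Let $P,Q,S$ be the matrices of the permutations

$$(1,2,\dots,b),\qquad(1,b-1,b-2,\dots,2,b),\qquad(1,b),$$

written in cycle notation. In each, row $i$ has its one in the column of the image of $i$.

A *layer* is a copy of $\{1,\dots,b\}$. The notation $Z\xrightarrow{\Pi}Z'$ means that the edges from layer $Z$ to layer $Z'$ are given by the $0/1$ matrix $\Pi$. The core $M$ is built in three steps.

1. Take layers $X_0,\dots,X_r$ and $Y_0,\dots,Y_{r+1}$. For $0\le j\le r$, add
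$$X_j\xrightarrow{T}Y_j\xrightarrow{I}X_j,\qquad X_j\xrightarrow{I}Y_{j+1}\xrightarrow{J-T}X_j.$$
For $1\le j\le r$, add $X_j\xrightarrow{I}X_{j-1}$.

2. Add four routes, each through two fresh layers $Z,Z'$:
$$X_r\xrightarrow{I}Z\xrightarrow{\Pi}Z'\xrightarrow{I}X_0\quad\text{for }\Pi\in\{I+P,\;J-S\},$$
$$X_0\xrightarrow{I}Z\xrightarrow{\Pi}Z'\xrightarrow{I}X_r\quad\text{for }\Pi\in\{I+Q,\;J-S\}.$$

3. Write $(j,i)$ for vertex $i$ of $X_j$, and put
$$X=\bigcup\nolimits_jX_j,\qquad p=(0,2),\qquad p'=(0,1),\qquad q=(r,b-1).$$
Add five vertices $s_0,s_1,s_2,\sigma_1,\sigma_2$. Give $s_0$ an edge to every vertex of $X$, and add the edges
$$s_1\to p,\quad s_1\to q,\quad q\to s_2,\quad p'\to s_2,\quad\sigma_1\to q,\quad p\to\sigma_2.$$

The core has $2r+11$ layers and five further vertices. Let $w_i(z)$ be the weight of the set of all walks in $M-\sigma_i$.

**Lemma 2.** *For sufficiently large $N$, the series $w_1,w_2$ converge on $[0,1/k]$ and satisfy the following.*

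*(i) $0<w_1(z)-w_2(z)\le(1-kz)^D$ for $0<z<1/k$.*

*(ii) $w_1(1/k)=w_2(1/k)=w^*+k^2\eta$, where $0<\eta\le(2/k^2)^D$ and $w^*\in[0,k^2/4]$ is rational with denominator $2^{O(m^2)}$.*

The proof is in Appendix B. The small denominator in (ii) is what allows a small frame to cancel $w^*$.

### 5.2 The Frame

Define

$$\xi=\frac{k/2-1-w^*/k}{k+1}\in(0,\tfrac12).$$

Let $\beta$ be the denominator of $\xi$, and let $\nu$ be the least integer with $2^\nu>\beta$. By Lemma 2, $\nu=O(m^2)$. Put

$$\delta=2^{-\nu}\,(k2^\nu\bmod\beta),\qquad\gamma=(k-\delta)\,\xi .$$

Then $0\le\delta<1$ and $0<\gamma<k/2$. Both are integer multiples of $2^{-\nu}$, because $\beta$ divides $(k-\delta)2^\nu$.

A *ladder* over an ordered set of at least $k/2$ vertices consists of new vertices $c_1,\dots,c_\nu,c'_\nu$. For $i\le\log k$, the vertex $c_i$ has edges to the first $k2^{-i}$ vertices of the set. For $i>\log k$, it has one edge, to $c_{i-\log k}$. The vertex $c'_\nu$ has the same out-neighbours as $c_\nu$.

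The frame consists of a set $H$ of $k/2$ vertices, a set $U$ of $k$ vertices, and a ladder over each of these sets. Every vertex of $U$ has edges to:

- the first $\lfloor\gamma\rfloor$ vertices of $H$;
- those $c_i$ over $H$ for which the $i$-th binary digit of $\gamma$ after the point is 1;
- those $c_i$ over $U$ for which the $i$-th binary digit of $\delta$ after the point is 1.

To obtain $C$, take the core and the frame together. Add an edge from every core vertex to one fixed vertex $h\in H$, and from every vertex of $H$ to every vertex of $C$. Write $C_i=C-\sigma_i$.

Since $\gamma>0$, every vertex reaches $H$. So $C$, $C_1$ and $C_2$ are strongly connected, with reset vertex $h$. For large $N$, the vertices outside the layers number $3k/2+2\nu+7\le4k$. Hence $C$ has at most $(2r+12)\,4k\le N$ vertices.

### 5.3 The Spectral Radii

For a vertex $x\notin H$ of $C_i$, let $f_x(z)$ be the weight of the walks in $C_i$ that start at $x$ and end on first reaching $H$. Put $f_x=1$ for $x\in H$, and define

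$$F_i(z)=z\sum_{x\in C_i}f_x(z).$$

**Lemma 3.** *We have $F_i(z)=g(z)+z^2w_i(z)$, where $g$ does not depend on $i$ and $g(1/k)=1-w^*/k^2$. If $0<z\le1/k$ and $F_i(z)=1$, then $\rho(C_i)=1/z$.*

*Proof.* A walk counted by $f_x$, for $x$ in the core, is a walk in $M-\sigma_i$ followed by the edge to $h$. These walks contribute $z^2w_i(z)$ to $F_i$. Walks from the frame reach $H$ before they can enter the core, so their contribution $g$ does not depend on $i$.

Let $z=1/k$. In either ladder, the walks from $c_i$ that stop on reaching the underlying set have weight $2^{-i}$. Over the whole ladder, including $c'_\nu$, these weights sum to 1.

From $x\in U$, the walks that reach $H$ before returning to $U$ therefore have weight $\gamma/k$. Those that return to $U$ first have weight $\delta/k<1$. Summing over the number of returns gives $f_x=\gamma/(k-\delta)=\xi$. Hence

$$g(1/k)=\frac1k\Big(\frac k2+1+k\xi+\xi\Big)=1-\frac{w^*}{k^2}.$$

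Finally, let $A_i$ be the adjacency matrix of $C_i$. Splitting off the first edge gives $z(A_if)_x=f_x$ for $x\notin H$. For $x\in H$ we have $z(A_if)_x=F_i(z)$. If $F_i(z)=1$, then $f$ is a positive eigenvector with eigenvalue $1/z$. ∎

*Proof of Theorem 2.* By Lemmas 2 and 3, $F_i(1/k)=1+\eta$. The series $F_i$ has nonnegative coefficients and no constant term. So $F_i(z_i)=1$ for a unique $z_i\in(0,1/k)$, and $F_i(z)/z$ is nondecreasing. Put $\lambda_i=\rho(C_i)=1/z_i$.

First, $\lambda_2=F_2(z_2)/z_2\le k(1+\eta)$, which gives

$$0<1-kz_2<\eta.$$

Next, Lemma 2(i) gives $F_1(z_2)=1+z_2^2\,(w_1-w_2)(z_2)>1$. Hence $z_1<z_2$, and

$$\lambda_2<\lambda_1=\frac{F_1(z_1)}{z_1}\le\frac{F_1(z_2)}{z_2}=\lambda_2+z_2\,(w_1-w_2)(z_2)\le\lambda_2+\eta^D.$$

Thus $0<\lambda_1-\lambda_2\le(2/k^2)^{D^2}$. The parameters satisfy

$$D\ge\Big(\frac N{8k}-7\Big)(4k-3)=\frac N2\Big(1-O\Big(\frac1{\log N}\Big)\Big)$$

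and $\log(k^2/2)\ge2\log N-2\log\log N-1$. Therefore

$$D^2\log(k^2/2)\ge\tfrac12N^2\,(\log N-\log\log N-O(1)).\qquad∎$$

### 5.4 Invariants and Fairness Conditions

We return to $N=2^n$. The digraph $C$ is regular enough to be described by a short formula.

**Theorem 3.** *For every sufficiently large $n$, there are a strongly connected invariant $\phi$ of size $O(n^3)$ over $n$ variables and two valuations $\sigma_1,\sigma_2$ with the following properties.*

*(i) The refinements $\phi_i=\phi\wedge\mathsf G\neg\sigma_i$ are strongly connected, and*
$$0<d_1(\phi_1)-d_1(\phi_2)\le\varepsilon_N.$$

*(ii) The refinements $\psi_i=\phi\wedge\mathsf{GF}\sigma_i$ satisfy $d_1(\psi_1)=d_1(\psi_2)$, and*
$$0<d_2(\psi_1)-d_2(\psi_2)\le\varepsilon_N.$$

*Proof.* Split a valuation into a slot number of $n-m$ bits and an index of $m$ bits. There are $N/(4k)\ge2r+12$ slots. Give one slot to each layer, leaving index 0 unused. Put all other vertices in one more slot, with $H$ and $U$ as intervals of indices. Let $\phi$ be the invariant that expresses the edge relation of $C$. Unused valuations are isolated in $\mathcal G_\phi$.

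There are $O(n)$ blocks of edges between layers. Each is described by a bounded number of tests for equality, successor, comparison with a constant and parity of an inner product. Each such test has a formula of size $O(n^2)$. The remaining edges are described by $O(n^2)$ tests of the form "the current (or next) valuation lies in a given interval of a given slot", each of size $O(n)$. The total size is $O(n^3)$.

The models of $\phi$ and $\phi_i$ are the infinite walks of $C$ and $C_i$, so these formulae are strongly connected. Lemma 1 gives $d_1(\phi_i)=\frac1n\log\lambda_i$. Since $\lambda_2>k$, we have $0<\frac1n\log(\lambda_1/\lambda_2)\le\lambda_1-\lambda_2$, which proves (i).

For (ii), apply Lemma 1 and the monotonicity of $\rho$ under taking subgraphs. The largest set $K$ contributing to $L(\psi_i)$ is the vertex set of $C$, so $d_1(\psi_i)=\frac1n\log\rho(C)$. The largest one contributing to $L(\psi_i^c)$ is the vertex set of $C_i$, so $d_2(\psi_i)=d_1(\phi_i)$. ∎

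Theorems 1 and 3 together prove (1).

### 5.5 Prefix Counts

Let $\pi_t(\phi)$ be the number of length-$t$ prefixes of models of $\phi$. Axiom 2 of [4] ties weakness to the comparison of these numbers beyond some unspecified length. Our example shows how late the eventual order can set in.

**Theorem 4.** *Let $n$ be sufficiently large, and consider satisfiable GR(1) formulae $\chi_1,\chi_2$ over $n$ variables, without fairness conditions, such that $d_1(\chi_1)>d_1(\chi_2)$.*

*(i) Some such pair, of size $O(n^3)$, has $\pi_t(\chi_1)<\pi_t(\chi_2)$ for all $1\le t\le2^{(n-\log n-c)4^n/2}$.*

*(ii) Every such pair has $\pi_t(\chi_1)>\pi_t(\chi_2)$ for all $t\ge2^{(n+3)4^n/2}$.*

The proof is in Appendix C.

## 6 Conclusion

Separating the weakness values of GR(1) formulae over $n$ variables takes $(\frac12+o(1))n4^n$ bits in the worst case. This remains true for two short, strongly connected refinements of one invariant. For satisfiable invariants where one implies the other and the weaker is strongly connected, $O(n2^n)$ bits suffice.

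The lower bound is asymptotic, and it does not suggest that existing benchmarks behave this badly. It concerns numerical accuracy, and it is not a time or space lower bound for symbolic comparison.

We leave open whether the term $\log n$ in (1) can be removed. In our construction it comes from dividing the vertices into $\Theta(n)$ layers, so that the auxiliary layers are a negligible fraction of the whole.

# Appendix

## A Proofs of Theorem 1 and Proposition 1

Both proofs use the fact that, for $1\le\mu<\lambda\le N$,

$$\tfrac1n\log\lambda-\tfrac1n\log\mu\ge\frac{\lambda-\mu}{N\ln N}. \tag{3}$$

**Theorem 1.** Pad the adjacency matrices $A,B$ with zeros to order $N$, and let $\alpha_i,\beta_j$ be their eigenvalues. The integer matrix $A\otimes I-I\otimes B$ has eigenvalues $\alpha_i-\beta_j$. Up to sign, the product of the nonzero ones is a nonzero coefficient of its characteristic polynomial, so it has modulus at least 1. One of its factors is $\rho(A)-\rho(B)$.

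By Schur's inequality, $\sum|\alpha_i|^2$ and $\sum|\beta_j|^2$ are at most $N^2$. Hence $\sum_{i,j}|\alpha_i-\beta_j|^2\le4N^3$. Suppose there are $t\ge1$ other factors, the case $t=0$ being immediate. By the AM–GM inequality, their product has modulus at most $(4N^3/t)^{t/2}$. This expression increases with $t$ for $t\le N^2$, so it is at most $(4N)^{N^2/2}$.

This proves the first claim. The second follows from Lemma 1, (3) and $N\ln N\le2^{N^2/2}$. ∎

**Proposition 1.** Let $A$ be the adjacency matrix of the trimmed digraph of $\phi_2$. It is irreducible, because after any prefix a suitable extension can be followed by any model. Some edge $(x,y)$ of this digraph is missing from the trimmed digraph of $\phi_1$. Let $A'$ be $A$ with that entry replaced by $\frac12$. Then $A'$ is irreducible and $d_1(\phi_1)\le\frac1n\log\rho(A')$.

Take a left Perron vector $u$ of $A$ and a right Perron vector $v$ of $A'$, each with largest entry 1. Following the eigenvector equations along shortest paths gives $u_x\ge N^{1-N}$ and $v_y\ge\frac12N^{1-N}$. Moreover,

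$$(\rho(A)-\rho(A'))\,u^{\top}v=u^{\top}(A-A')v=\tfrac12u_xv_y.$$

Since $u^{\top}v\le N$, we get $\rho(A)-\rho(A')\ge N^{1-2N}/4$. Now apply (3). ∎

## B Proof of Lemma 2

Throughout, $0<z\le1/k$. We write $e_x$ for the unit vector of $x\in X$, and $I$ for an identity matrix of any order.

**Excursions.** For $x,y\in X$, let $E_{xy}$ be the weight of the walks of positive length in $M$ from $x$ to $y$ with no interior vertex in $X$. The five extra vertices are sources or sinks, so they lie on no such walk. By the construction and (2), the nonzero $b\times b$ blocks of $E$ are

$$
\begin{aligned}
E_{j,j}&=z^2T+z^2(J-T)=z^2J,\\
E_{j,j+1}&=z^2I &&(j<r),\\
E_{j,j-1}&=zI+z^2T(J-T)=z(1-kz)I+kz^2J &&(j>0),\\
E_{r,0}&=z^3(P+I-S)+z^3J,\\
E_{0,r}&=z^3(Q+I-S)+z^3J.
\end{aligned}\tag{4}
$$

Within each block, all row and column sums have a common value, which we call its *line sum*. In the order listed, the line sums are at most $4/k$, $1/k^2$, $4$, $4/k^2$ and $4/k^2$.

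Let $\omega$ be the vector equal to $8^j$ on $X_j$. Then

$$E\omega\le\Big(\frac4k+\frac8{k^2}+\frac12+\frac{4\cdot8^r}{k^2}\Big)\omega\le\frac34\,\omega.$$

Since $E$ is nonnegative, the series $R=\sum_{t\ge0}E^t=(I-E)^{-1}$ converges, and $R\omega\le4\omega$. In particular, the row sums of $R$ are at most $4\cdot8^r\le4\sqrt k$.

**Counting all walks.** For the moment, ignore $s_1,s_2,\sigma_1,\sigma_2$. For $x\in X_j$, the walks that end at $x$ and have no earlier vertex in $X$ have weight

$$a_x=1+(2k+1)z+\begin{cases}2z+4kz^2&\text{if }j\in\{0,r\},\\0&\text{otherwise.}\end{cases}$$

Indeed, $x$ has one in-neighbour in $Y_j$, has $2k-1$ in $Y_{j+1}$, and has the in-neighbour $s_0$. The last term counts walks that start inside a route, using $2+(b-1)=4k$.

The walks that start at $x$ and have no later vertex in $X$ also have weight $a_x$. Here $x$ has $2k$ out-neighbours in $Y_j$ and one in $Y_{j+1}$, and the routes contribute as before.

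Now restore the four vertices and put

$$u=a+z(e_p+e_q),\qquad v=a+z(e_q+e_{p'}).$$

Cutting each walk at its first and last visits to $X$ gives

$$w_1=w_0+u^{\top}R\,(v+ze_p),\qquad w_2=w_0+(u+ze_q)^{\top}R\,v. \tag{5}$$

Here $w_0=(r+10)b+4+2b(b+1)z$ is the weight of the walks that avoid $X$.

All vectors in (5) have entries at most 4. So both series converge, and $w_i(1/k)=O(N\sqrt k)$. This is at most $k^2/4$ for large $N$.

**Symmetry.** Let $\theta(j,i)=(r-j,\,b+1-i)$, so that $\theta$ exchanges $p$ and $q$. Each $\Pi\in\{I,J,P,Q,S\}$ satisfies $\Pi_{i,i'}=\Pi_{b+1-i',\,b+1-i}$. By (4), $E_{xy}=E_{\theta y,\theta x}$, and hence $R_{xy}=R_{\theta y,\theta x}$. We also have $a_{\theta x}=a_x$.

It follows that $a^{\top}Re_p=e_q^{\top}Ra$ and $R_{pp}=R_{qq}$. Subtracting the two expressions in (5) now gives

$$w_1-w_2=z\,u^{\top}Re_p-z\,e_q^{\top}Rv=z^2(R_{qp}-R_{qp'}). \tag{6}$$

**Removing the constant blocks.** Let $E^\circ$ be obtained by deleting the multiples of $J$ from the final expressions in (4). Its absolute row sums are at most $z+z^2+3z^3\le\frac12$, so $R^\circ=\sum_t(E^\circ)^t$ converges.

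The matrices all of whose blocks have a line sum form an algebra. Replacing each block by its line sum is a homomorphism from this algebra to the matrices of order $r+1$, and we denote it by a bar. Thus $\bar R=(I-\bar E)^{-1}$ and $\bar R^\circ=(I-\bar E^\circ)^{-1}$.

Every block of $E-E^\circ$ is a multiple of $J$, so the same holds for $R-R^\circ=R(E-E^\circ)R^\circ$. Consequently,

$$R_{xy}=R^\circ_{xy}+\frac1b\,(\bar R-\bar R^\circ)_{jj'}\qquad(x\in X_j,\ y\in X_{j'}). \tag{7}$$

**The simulated path.** In both $P+I-S$ and $Q+I-S$, column 1 and row $b$ vanish off the diagonal. Partition $X$ into three parts: the vertices of index 1, the set

$$W=\{(j,i):0\le j\le r,\ 2\le i\le b-1\},$$

and the vertices of index $b$. In this order, $E^\circ$ is block upper triangular. Therefore $R^\circ_{xp'}=0$ for $x\in W$, and the restriction of $R^\circ$ to $W$ is $(I-E^\circ[W])^{-1}$. Since $p$ and $p'$ lie in the same layer, (6) and (7) give

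$$w_1-w_2=z^2R^\circ_{qp}. \tag{8}$$

List the $\ell=(r+1)(b-2)$ vertices of $W$ as

$$p=(0,2),\,(1,2),\dots,(r,2),\,(0,3),\dots,(r,b-1)=q.$$

In this order $E^\circ[W]$ is nonnegative and tridiagonal, with zero diagonal. There are $D$ consecutive pairs with the same index, and they have forward weight $z^2$ and backward weight $z(1-kz)$. All other consecutive pairs have weight $z^3$ in both directions.

Cut a walk from $p$ to $q$ on this weighted path at its first visit to each vertex. It splits uniquely into the $\ell-1$ forward edges and $\ell$ closed walks. The $t$-th closed walk is based at the $t$-th vertex and stays among the first $t$ vertices. Row sums are at most $\frac12$, so each of these families of closed walks has weight between 1 and 2.

Hence $R^\circ_{pq}$ lies between 1 and $2^\ell$ times the product of the forward weights. In the same way, $R^\circ_{qp}$ lies between 1 and $2^\ell$ times the product of the backward weights. For $z<1/k$, this gives

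$$0<z^2R^\circ_{qp}\le2^\ell z^{\ell+1}(1-kz)^D\le(1-kz)^D,$$

and (i) follows from (8).

**The value at $1/k$.** Now let $z=1/k$. Then $R^\circ_{qp}=0$, so $w_1=w_2$. Row $q$ of $E^\circ[W]$ vanishes, so $R^\circ_{qq}=1$. Define

$$\eta=k^{-4}R^\circ_{pq},\qquad w^*=w_2(1/k)-k^2\eta.$$

Every forward weight is positive and at most $k^{-2}$, so

$$0<\eta\le2^\ell k^{-2\ell-2}\le(2/k^2)^D.$$

Since $k^2\eta<1\le w_2(1/k)\le k^2/4$, we have $w^*\in[0,k^2/4]$.

It remains to bound the denominator of $w^*$. Expand $w_2$ in (5). The vector $a$ is constant on layers and $ka$ is integral. So every term containing $a$ is a linear combination of entries of $\bar R$ with coefficients in $k^{-2}\mathbb Z$. Apart from $w_0\in k^{-1}\mathbb Z$, the only other term is

$$k^{-2}(e_p+2e_q)^{\top}R\,(e_q+e_{p'}).$$

By (7), this equals $k^{-2}(R^\circ_{pq}+2)$ plus a combination of entries of $\bar R-\bar R^\circ$ with coefficients in $(bk^2)^{-1}\mathbb Z$. Subtracting $k^2\eta$ removes exactly the term $k^{-2}R^\circ_{pq}$.

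The matrices $k^3(I-\bar E)$ and $k^3(I-\bar E^\circ)$ are integral and nonsingular. They have order $r+1$ and absolute row sums at most $6k^3$. By Cramer's rule, the denominator of $w^*$ divides $bk^2$ times the product of their determinants. It is therefore at most $bk^2(6k^3)^{2r+2}$, which is $2^{O(m^2)}$ because $r=O(m)$. This proves (ii). ∎

## C Proof of Theorem 4

**(i)** Use the formulae of Theorem 3, and let $A_i$ be the adjacency matrix of $C_i$. Let $f$ be a positive right eigenvector of $A_1$, and let $\tau$ be a vertex at which $f$ is smallest. Put $\chi_1=\tau\wedge\phi_1$ and $\chi_2=\phi_2$. Since $C_1$ is strongly connected, Lemma 1 gives $d_1(\chi_1)=d_1(\phi_1)>d_1(\chi_2)$.

Write $\mathbf 1$ for the all-ones vector. As $\mathbf 1\le f/f_\tau$,

$$\pi_t(\chi_1)=(A_1^{t-1}\mathbf 1)_\tau\le\lambda_1^{t-1}.$$

As $h$ is a reset vertex, $\pi_t(\chi_2)=(A_2^t\mathbf 1)_h$. This is the largest row sum of $A_2^t$, so it is at least $\lambda_2^t$. For $t\le1/\varepsilon_N$, we conclude that

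$$\frac{\pi_t(\chi_1)}{\pi_t(\chi_2)}\le\frac{(1+\varepsilon_N)^{t-1}}{\lambda_2}<\frac3k<1.$$

**(ii)** Let $A,B$ be the adjacency matrices of the trimmed digraphs of $\chi_1,\chi_2$. By Lemma 1, their spectral radii satisfy $\lambda>\mu\ge1$. The prefixes of length $t$ are the walks with $t$ vertices that start at a valuation satisfying the initial condition.

Let $x$ maximize a nonnegative eigenvector of $A$ for $\lambda$. Then $(A^s\mathbf 1)_x\ge\lambda^s$ for all $s$. The vertex $x$ is reached from an initial valuation in fewer than $N$ steps, so $\pi_t(\chi_1)\ge\lambda^{t-N}$ for $t\ge N$.

By Schur triangularization, $B$ is unitarily similar to the sum of a diagonal matrix of norm $\mu$ and a strictly upper triangular matrix of norm at most $N$. A product of these two matrices vanishes if it contains the second one at least $N$ times. Hence

$$\pi_t(\chi_2)\le N\|B^{t-1}\|_2\le N\mu^t\sum_{j<N}(tN)^j\le\mu^t(tN^2)^N.$$

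Since $\lambda\le N$, the ratio $\pi_t(\chi_1)/\pi_t(\chi_2)$ is at least $(\lambda/\mu)^t(tN^3)^{-N}$. Theorem 1 gives $\ln(\lambda/\mu)\ge(4N)^{-N^2/2}/N$. The ratio therefore exceeds 1 whenever

$$\frac{t}{\ln(tN^3)}>N^2(4N)^{N^2/2}.$$

For large $N$ this holds at $t=(8N)^{N^2/2}=2^{(n+3)4^n/2}$, and the left side increases with $t$. ∎
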